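# Assumption-free fast rates for sparse additive models via a convex non-separable penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized least squares for sparse additive models with an arbitrary fixed design. Known convex penalties attain the minimax rate under a compatibility condition; without one, their prediction error can be of order $sn^{-1/2}$, where $s$ is the number of active components. We construct a norm penalty that needs no condition on the design. Under sub-Gaussian noise and an entropy bound of order $m>1/2$, it satisfies an oracle inequality with leading constant one and remainder of order $sn^{-2m/(2m+1)}+s\log(ep/s)/n$. It has one tuning parameter and adapts to the sparsity and to the smoothness of each component. We also determine the design-free minimax rate for $m\le 1/2$, which has a different dependence on $s$, and show that the same penalty attains it. The penalty is obtained from a variational problem for Gaussian measure. We do not claim that it can be computed in polynomial time.

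## 1. Introduction and motivation

Suppose that $y_i=f^0(x_i)+\varepsilon_i$ $(i=1,\ldots,n)$, with fixed $x_i\in\mathbb R^p$ and independent, mean-zero, sub-Gaussian errors. We identify a function with its vector of values on the design, and write $\langle u,v\rangle_n=n^{-1}\sum_iu_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. The goal is to predict nearly as well as a sparse additive function $f^*=\sum_{j\in S}f_j^*$, where $f_j^*$ depends only on covariate $j$ and $s=|S|$.

Haris, Shojaie & Simon (2016) analyse the estimator that minimizes

$$
\frac12\Big\|y-\bar y-\sum_{j=1}^pf_j\Big\|_n^2+\sum_{j=1}^p\big\{\lambda\|f_j\|_n+\lambda^2\Omega(f_j)\big\},\tag{1}
$$

where $\Omega$ is a semi-norm whose unit ball has $\delta$-entropy at most $A_0\delta^{-1/m}$, with $m>1/2$. Their main assumption-free result, Theorem 4, gives the rate $sn^{-m/(2m+1)}+s(\log p/n)^{1/2}$. Tan & Zhang (2019) reduce this to $s(\log p/n)^{1/2}$ by a different tuning. In both papers, the fast rate $sn^{-2m/(2m+1)}+s\log p/n$ requires a compatibility condition on the design.

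In this manuscript we show that the condition can be removed while keeping the least squares loss and a norm penalty. What must be given up is separability of the penalty across covariates. For every design and every $m>0$, our estimator converges at rate

$$
\chi_m(s)\,n^{-2m/(2m+1)}+\frac{s\log(ep/s)}{n},\qquad
\chi_m(s)=\begin{cases}s,&m>1/2,\\ s\log(es),&m=1/2,\\ s^{2/(2m+1)},&m<1/2.\end{cases}\tag{2}
$$

We also show that no estimator can guarantee a better rate under the same assumptions.

## 2. Methodology

### 2.1 Motivation for a non-separable penalty

A sharper analysis or a better tuning of (1) cannot give (2). The following proposition adapts a lasso example of Dalalyan, Hebiri & Lederer (2017).

**Proposition 1.** *Let $n$ be a power of $4$, let $s$ be even with $2\le s<n^{1/2}$, and let $\varepsilon\sim N(0,I)$. There are $p=sn^{1/2}$ balanced $\pm1$ covariates, and a sum $f^0$ of $s$ linear components with slope $1/2$, with the following property. Suppose that $\hat f=\sum_j\hat f_j$ minimizes $\frac12\|y-\bar y-\sum_jf_j\|_n^2+\sum_jI(f_j)$ over centred components, for a semi-norm $I$ that may depend on the data. Then $E\|\hat f-f^0\|_n^2\ge s/(16n^{1/2})$.*

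The error of a norm-penalized estimator is controlled by the distance from the scaled noise to the subdifferential of the norm at the truth (Oymak & Hassibi, 2016). This subdifferential is a face of the dual unit ball. We therefore construct the dual ball directly, so that every candidate function has a face of large Gaussian surface area.

### 2.2 The general proposal

Let $\gamma$ be the law of $z\sim N(0,nI)$, so that $\langle z,v\rangle_n\sim N(0,\|v\|_n^2)$. The construction has two inputs.

- A countable family of *atoms* $a\in\mathbb R^n$, with repetitions allowed, and code lengths $\ell_a\ge0$ satisfying $\sum_ae^{-\ell_a}\le1$.
- A closed, convex, symmetric *base set* $\mathcal C$ with $\gamma(\mathcal C)\ge3/4$. Its support function is $P_0(f)=\sup_{u\in\mathcal C}\langle u,f\rangle_n$.

For non-negative weights $d=(d_a)$, define

$$
\mathcal B(d)=\{u\in\mathcal C:|\langle u,a\rangle_n|\le d_a\|a\|_n\text{ for all }a\}.
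$$

We choose $d$ to minimize

$$
J(d)=\sum_a\omega_ad_a-\log\gamma\{\mathcal B(d)\},\qquad \omega_a=e^{-\ell_a}(2\ell_a+3)^{-1/2}.\tag{3}
$$

Let $\mathcal B$ be the resulting set and $\mathcal V$ the span of the atoms. Our estimator is

$$
\hat f=\underset{f\in\mathcal V}{\arg\min}\ \frac12\|y-f\|_n^2+\lambda P(f),\qquad P(f)=\sup_{u\in\mathcal B}\langle u,f\rangle_n.\tag{4}
$$

### 2.3 The additive proposal

Let $\mathcal F_j$ be a linear space of functions of covariate $j$, with a semi-norm $\Omega_j$. The hierarchical penalty of Haris et al. (2016) is one example. Let $\mathcal K_j\subset\mathbb R^n$ be the set of value vectors of $\{f\in\mathcal F_j:\Omega_j(f)\le1\}$. We assume that it is bounded, as is implied by any finite entropy bound.

For $l=0,1,\ldots$, let $\mathcal T_{jl}$ be a set of at most $\exp(2^l)$ points in the span of $\mathcal K_j$ that covers $\mathcal K_j$ with the smallest possible radius. The atoms are

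$$
a=\sum_{j\in S}k_jt_j,\qquad 
\ell_a=\log\binom p{|S|}+\sum_{j\in S}\big[2^{l_j}+(l_j+2)\log2+\log\{k_j(k_j+1)\}\big],\tag{5}
$$

indexed by non-empty sets $S$, integers $k_j\ge1$ and $l_j\ge0$, and points $t_j\in\mathcal T_{jl_j}$. Then $\sum_ae^{-\ell_a}\le\sum_{s\ge1}2^{-s}=1$.

Let $\mathcal D_{jl}$ consist of the nonzero differences between a point of $\mathcal T_{j,l+1}$ and a point of $\mathcal T_{jl}$, scaled to unit empirical norm. The base set is

$$
\mathcal C=\Big\{u:\sum_{j=1}^pU_j(u)\le3p\Big\},\qquad 
U_j(u)=\sum_{l\ge0}e^{-4\cdot2^l}\sum_{v\in\mathcal D_{jl}}\exp(\langle u,v\rangle_n^2/4).\tag{6}
$$

This set is closed, convex and symmetric. Since $|\mathcal D_{jl}|\le\exp(3\cdot2^l)$, we have $EU_j(z)\le2^{1/2}\sum_le^{-2^l}<3/4$. Markov's inequality then gives $\gamma(\mathcal C)\ge3/4$.

Our additive estimator is (4) with the inputs (5) and (6). Here $\mathcal V$ is the sum of the spans of the $\mathcal K_j$, so $\hat f$ is an additive function. We omit the intercept. When the components are centred, it can be estimated separately by $\bar y$.

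### 2.4 Relationship to existing methods

Table 1 compares guarantees for least squares with a convex penalty. The slow rates in it were extended to general losses by Haris, Simon & Shojaie (2022). Zhang, Wainwright & Jordan (2017) prove an $n^{-1/2}$ lower bound for a broad class of coordinate-separable penalties in linear regression. Our result shows that this barrier does not extend to all convex penalties.

**Table 1.** Prediction error for $m>1/2$ and components of bounded size.

| Source | Design condition | Rate |
|---|---|---|
| Haris et al. (2016), Theorem 4 | none | $sn^{-m/(2m+1)}+s(\log p/n)^{1/2}$ |
| Tan & Zhang (2019); Yao & Zhang (2020) | none | $s(\log p/n)^{1/2}$ |
| The same three papers | compatibility | $sn^{-2m/(2m+1)}+s\log p/n$ |
| Theorem 2 below | none | $sn^{-2m/(2m+1)}+s\log(ep/s)/n$ |

Fast rates without compatibility are already known for estimators of other kinds. Suzuki (2012) obtains them for kernel classes with a Bayesian estimator. One can also apply exponential weights (Leung & Barron, 2006) or $Q$-aggregation (Dai, Rigollet & Zhang, 2012) to nets. The latter is a convex program in the mixing weights, but it is not least squares plus a fixed convex penalty. To our knowledge, attaining these rates with a norm penalty is new, as is the design-free minimax rate for $m\le1/2$.

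Several ingredients are borrowed. Our penalty is a weighted atomic norm in the sense of Chandrasekaran et al. (2012). Prescribing Gaussian surface areas by a variational argument is the subject of the Gaussian Minkowski problem (Huang, Xi & Zhao, 2021); we prove the version that we need. The set (6) encodes a standard chaining bound.

## 3. Computational considerations

Problems (3) and (4) are both convex, the former by log-concavity of $\gamma$. Problem (3) involves neither the response nor the noise level, so the penalty is fixed once the design is known. As for any convex penalty, $\hat f$ is a 1-Lipschitz function of $y$.

The atoms range over all active sets, however, and we have no efficient algorithm for either problem. In this respect (1) remains preferable. We know of no polynomial-time method that attains the fast rate for all designs and all sparse signals, even with linear components; see Chandrasekaran, Meka & Stavropoulos (2025) for a discussion. Our guarantees concern prediction error only, and the decomposition of $\hat f$ into components need not be unique or sparse.

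## 4. Theoretical results

### 4.1 Summary of theoretical contributions

Theorem 1 is an oracle inequality for (4) with arbitrary atoms. Theorem 2, our main result, specializes it to sparse additive models. Theorem 3 gives a matching lower bound for every $m>0$. Proposition 2 compares norm penalties with the minimax risk of each individual design. All proofs are in the appendices.

### 4.2 An oracle inequality for the general proposal

**Condition 1.** For every non-negative convex function $\Phi$ on $\mathbb R^n$, $E\Phi(\varepsilon)\le E\Phi(\sigma n^{-1/2}z)$.

This holds with equality for $N(0,\sigma^2I)$ noise. It also follows from the noise assumption of Haris et al. (2016).

**Lemma 1.** *If the $\varepsilon_i$ are independent with mean zero and $L^2\{E\exp(\varepsilon_i^2/L^2)-1\}\le\sigma_0^2$, then Condition 1 holds with $\sigma=9(L^2+\sigma_0^2)^{1/2}$.*

**Theorem 1.** *Problem (3) has a minimizer, and $P$ is a norm on $\mathcal V$. Assume Condition 1 and let $\lambda\ge\sigma n^{-1/2}$. For each atom $a$ there is a random variable $Z_a$ such that, for all $f^0\in\mathbb R^n$, $f\in\mathcal V$ and $\theta\ge0$,*

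$$
\|\hat f-f^0\|_n^2\le\|f-f^0\|_n^2+4\lambda P_0(f-\theta a)+\lambda^2Z_a.\tag{7}
$$

*Moreover, for all $x>0$,*

$$
EZ_a\le2\ell_a+\log(2\ell_a+3)+4,\qquad \mathrm{pr}(Z_a>6\ell_a+4x+10)\le e^{-x}.\tag{8}
$$

With Gaussian noise, $\lambda=\sigma n^{-1/2}$ and $f=a$, the expected remainder is $\{2+o(1)\}\sigma^2\ell_a/n$ as $\ell_a\to\infty$. The classical bound for exponential weights is $4\sigma^2\ell_a/n$.

### 4.3 Theoretical results for sparse additive models

Let $H(\delta,\mathcal K)$ be the logarithm of the smallest number of $\|\cdot\|_n$-balls of radius $\delta$ that cover $\mathcal K$.

**Condition 2.** For each $j\in S$ there is an $m_j>0$ such that $H(\delta,\mathcal K_j)\le A_0\delta^{-1/m_j}$ for all $\delta>0$.

**Theorem 2.** *Let the design and $f^0$ be arbitrary, and let $\hat f$ be the estimator of Section 2.3 with $\lambda\ge\sigma n^{-1/2}$. Let $f^*=\sum_{j\in S}f_j^*$ with $f_j^*\in\mathcal F_j$, $\Omega_j(f_j^*)\le M_j$ and $s=|S|\ge1$. Assume Conditions 1 and 2, and put*

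$$
\Gamma=\sum_{j\in S}(1+M_j/\lambda)^{2/(2m_j+1)},\qquad\Lambda=s\log(ep/s).
$$

*The following hold for all $x>0$, with a constant $C$ that depends only on $A_0$, $\min_{j\in S}m_j$ and $\max_{j\in S}m_j$.*

*(a) If $m_j>1/2$ for all $j\in S$, then with probability at least $1-e^{-x}$,*

$$
\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+C\lambda^2(\Gamma+\Lambda+x).
$$

*In addition,*

$$
E\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+\lambda^2\{(2\Lambda)^{1/2}+C\Gamma^{1/2}\}^2.
$$

*(b) If $m_j=m\le1/2$ and $M_j=M$ for all $j\in S$, then with probability at least $1-e^{-x}$,*

$$
\|\hat f-f^0\|_n^2\le2\|f^*-f^0\|_n^2+C\lambda^2\{s^{-1}\chi_m(s)\Gamma+\Lambda+x\}.
$$

For $\lambda=\sigma n^{-1/2}$, the remainder in (a) is of order

$$
\sum_{j\in S}M_j^{2/(2m_j+1)}\Big(\frac{\sigma^2}n\Big)^{2m_j/(2m_j+1)}+\frac{\sigma^2\{s\log(ep/s)+x\}}n.
$$

Thus the hypotheses of Theorem 4 of Haris et al. (2016) suffice for a bound stronger than their Proposition 3, which assumes compatibility. The approximation error has coefficient one, $\log p$ is replaced by $\log(ep/s)$, and each component contributes at its own rate. Neither the penalty nor $\lambda$ uses $S$, $A_0$, $m_j$ or $M_j$.

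### 4.4 Minimax optimality

Let $\Theta_s$ be the set of sums $\sum_{j\in S}f_j$ with $|S|\le s$ and $f_j\in\mathcal K_j$. For Gaussian noise, write $\rho^2=\inf_{\tilde f}\sup_{f^0\in\Theta_s}E\|\tilde f-f^0\|_n^2$, where the infimum is over all estimators.

**Theorem 3.** *For each $m>0$ there is an $A_0=A_0(m)$ with the following property. Let $\varepsilon\sim N(0,I)$ and $1\le s\le p$, and suppose that the rate $R_n$ in (2) is at most one. Then there are a design and semi-norms, satisfying Condition 2 with $m_j=m$ for all $j$, for which $\rho^2\ge R_n/60$.*

Theorems 2 and 3 identify (2) as the minimax rate under the entropy condition alone. The nonparametric term is $s$ times the univariate rate when $m>1/2$, and it grows faster than linearly in $s$ when $m\le1/2$.

A particular design may be much easier than the worst one. A norm penalty can also exploit this, up to a logarithmic factor.

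**Proposition 2.** *Let $\varepsilon\sim N(0,\sigma^2I)$. Fix any design and semi-norms, and let $R=\sup_{f\in\Theta_s}\|f\|_n$. There is a choice of atoms and base set for which (4), with $\lambda=\sigma n^{-1/2}$, satisfies*

$$
\sup_{f^0\in\Theta_s}E\|\hat f-f^0\|_n^2\le C(\rho^2+\lambda^2)\log(e+R/\lambda),
$$

*where $C$ is an absolute constant.*

## Appendix A. Proofs for Section 4.2

Throughout, $g\sim N(0,1)$ has density $\phi$, and distances are taken in $\|\cdot\|_n$.

### A.1 Comparison with Gaussian noise

*Proof of Lemma 1.* Put $\tau^2=L^2+\sigma_0^2$ and $q=L^2/\tau^2$. Jensen's inequality gives $E\exp(\varepsilon_i^2/\tau^2)\le q^{-q}\le2$. Hence, for $x\ge0$,

$$
E(\pm\varepsilon_i-x)_+\le2\int_x^\infty e^{-w^2/\tau^2}dw\le\pi^{1/2}\tau e^{-x^2/\tau^2}.
$$

Using $(w+v)^2/2\le w^2+v^2$, we also have

$$
E(\sigma g-x)_+=\sigma\int_0^\infty w\phi(w+x/\sigma)\,dw\ge(8\pi)^{-1/2}\sigma e^{-x^2/\sigma^2}.
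$$

For $\sigma=9\tau$ it follows that $E(\pm\varepsilon_i-x)_+\le E(\sigma g-x)_+$. The comparison extends to $x<0$, because $E(X-x)_+=|x|+E(-X-|x|)_+$ for mean-zero $X$.

For variables with equal means, this comparison characterizes the convex order (Shaked & Shanthikumar, 2007, Theorem 3.A.1). Replacing the independent coordinates one at a time gives Condition 1. ∎

### A.2 The faces of the dual ball

For a nonzero atom $a$, put $v=a/\|a\|_n$. Let $\gamma'$ be the law of the projection of $z$ onto $v^\perp$, and define the slices $G_r=\{w\in v^\perp:w+rv\in\mathcal B\}$.

**Lemma 2 (Large faces).** *Problem (3) has a minimizer $d$. For any minimizer, $\gamma(\mathcal B)\ge1/(2e)$, and every nonzero atom satisfies*

$$
\phi(d_a)\,\gamma'(G_{d_a})\ge\omega_a/(4e).\tag{9}
$$

*Proof.* Take $d_a^0=(2\ell_a+3)^{1/2}$. Since $\mathrm{pr}(|g|>d_a^0)\le e^{-\ell_a}/4$, a union bound gives $\gamma\{\mathcal B(d^0)\}\ge1/2$. Thus $J(d^0)\le1+\log2$.

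Along a minimizing sequence $d^{(k)}$, each coordinate is bounded, because $\omega_ad_a\le J(d)$. Pass to a subsequence that converges coordinatewise to some $d$. A point lying in infinitely many $\mathcal B(d^{(k)})$ lies in $\mathcal B(d)$, so $\limsup_k\gamma\{\mathcal B(d^{(k)})\}\le\gamma\{\mathcal B(d)\}$. Together with Fatou's lemma for the sum in (3), this shows that $d$ is a minimizer. The bound $J(d)\le1+\log2$ gives $\gamma(\mathcal B)\ge1/(2e)$.

Fix a nonzero atom $a$. Since $\mathcal B$ has positive measure, $d_a>0$. Decrease $d_a$ by $\eta\in(0,d_a)$, leaving the other weights unchanged. This cannot decrease $J$, so

$$
\gamma\big(\mathcal B\cap\{u:|\langle u,v\rangle_n|\le d_a-\eta\}\big)\le e^{-\omega_a\eta}\gamma(\mathcal B).
$$

By symmetry of $\mathcal B$ and Fubini's theorem,

$$
2\int_{d_a-\eta}^{d_a}\phi(r)\gamma'(G_r)\,dr\ge(1-e^{-\omega_a\eta})\gamma(\mathcal B).
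$$

As $\mathcal B$ is closed, $\limsup_{r\uparrow d_a}\gamma'(G_r)\le\gamma'(G_{d_a})$. Dividing by $\eta$ and letting $\eta\downarrow0$ proves (9). ∎

We use two standard inequalities. If $w$ is a standard Gaussian vector in a Euclidean space and $G$ is a closed set of probability $q>0$, then

$$
E\,\mathrm{dist}^2(w,G)\le2\log(1/q),\qquad E\exp\{\mathrm{dist}^2(w,G)/4\}\le1/q.\tag{10}
$$

The first is the transportation inequality of Talagrand (1996), applied to the Gaussian law conditioned on $G$. The second is due to Maurey (1991).

**Lemma 3 (Distance to a face).** *The closed convex set $F_a=\{u\in\mathcal B:\langle u,a\rangle_n=P(a)\}$ is non-empty and satisfies*

$$
E\,\mathrm{dist}^2(z,F_a)\le2\ell_a+\log(2\ell_a+3)+4,\qquad 
E\exp\{\mathrm{dist}^2(z,F_a)/4\}\le11e^{4\ell_a/3}.
$$

*Proof.* If $a=0$, then $F_a=\mathcal B$, and both bounds follow from (10) and Lemma 2.

Otherwise, $G_{d_a}$ is non-empty by (9). Hence $P(a)=d_a\|a\|_n$ and $F_a=d_av+G_{d_a}$. Write $z=gv+w$, where $w\sim\gamma'$ is independent of $g$. Then

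$$
\mathrm{dist}^2(z,F_a)=(g-d_a)^2+\mathrm{dist}^2(w,G_{d_a}).
$$

By (10) and (9), its expectation is at most

$$
1+d_a^2-2\log\gamma'(G_{d_a})\le1+2\log\frac{4e}{(2\pi)^{1/2}\omega_a}\le2\ell_a+\log(2\ell_a+3)+4.
$$

Since $E\exp\{(g-d_a)^2/4\}=2^{1/2}e^{d_a^2/2}$, the exponential moment is at most

$$
\frac1{\pi^{1/2}\phi(d_a)\gamma'(G_{d_a})}\le\frac{4e}{\pi^{1/2}}(2\ell_a+3)^{1/2}e^{\ell_a}\le11e^{4\ell_a/3}.
$$

The last step uses $2\ell_a+3\le3e^{2\ell_a/3}$. ∎

### A.3 Proof of Theorem 1

The set $\mathcal B$ is convex and symmetric with positive measure, so it contains a ball about the origin. Also $P(a)\le d_a\|a\|_n$ for every atom. Hence $P$ is a finite norm on $\mathcal V$. Moreover, $P\le P_0$ because $\mathcal B\subseteq\mathcal C$.

Strong convexity of the objective in (4) gives, for every $f\in\mathcal V$,

$$
\|\hat f-f^0\|_n^2+\|\hat f-f\|_n^2\le\|f-f^0\|_n^2+2\langle\varepsilon,\hat f-f\rangle_n+2\lambda\{P(f)-P(\hat f)\}.
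$$

Let $u$ be the point of $F_a$ nearest to $\varepsilon/\lambda$, and put $Z_a=\|\varepsilon/\lambda-u\|_n^2$. We have $P(\hat f)\ge\langle u,\hat f\rangle_n$ and

$$
P(f)\le\langle u,\theta a\rangle_n+P(f-\theta a)\le\langle u,f\rangle_n+2P_0(f-\theta a).
$$

Substituting these bounds and using $2\langle\varepsilon-\lambda u,\hat f-f\rangle_n\le\lambda^2Z_a+\|\hat f-f\|_n^2$ proves (7).

For $c\in[0,1]$, the vector $cz$ is a convex combination of $z$ and $-z$. Condition 1 and $\lambda\ge\sigma n^{-1/2}$ therefore give $E\Phi(\varepsilon/\lambda)\le E\Phi(z)$ for non-negative convex $\Phi$. Both functions of $z$ in Lemma 3 are convex, so its bounds hold for $Z_a$. Markov's inequality completes the proof of (8). ∎

## Appendix B. Proof of Theorem 2

The constant $C$ may change between lines.

### B.1 Choosing an atom

For $j\in S$, put

$$
k_j=\max(1,\lceil M_j/\lambda\rceil),\qquad K_j=k_j^{2/(2m_j+1)},
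$$

and choose $l_j\ge0$ with $K_j\le2^{l_j}<2K_j$. Then $\sum_{j\in S}K_j\le\Gamma$, and $h_j=f_j^*/(\lambda k_j)$ lies in $\mathcal K_j$.

Let $t_{ji}$ be a point of $\mathcal T_{j,l_j+i}$ nearest to $h_j$. Projecting the centres of a cover onto the span of $\mathcal K_j$ does not increase its radius. By Condition 2, $\mathcal T_{jl}$ therefore has covering radius at most $(A_02^{-l})^{m_j}$. Since $k_jK_j^{-m_j}=K_j^{1/2}$,

$$
k_j\|h_j-t_{ji}\|_n\le CK_j^{1/2}2^{-im_j}\qquad(i\ge0).\tag{11}
$$

We use the atom $a=\sum_{j\in S}k_jt_{j0}$. By (5) and $\log k_j=(m_j+1/2)\log K_j$,

$$
\ell_a\le\Lambda+C\Gamma.\tag{12}
$$

For an integer $r\ge0$, let $f^{(r)}=\lambda\sum_{j\in S}k_jt_{jr}$, so that $f^{(0)}=\lambda a$. By (11),

$$
\|f^{(r)}-f^*\|_n\le C\lambda\sum_{j\in S}K_j^{1/2}2^{-rm_j}.\tag{13}
$$

### B.2 Bounding the remainder

Fix $u\in\mathcal C$ and put $\xi_j=[\log\{1+U_j(u)\}]^{1/2}$. By (6), every $v\in\mathcal D_{jl}$ satisfies $|\langle u,v\rangle_n|\le4\cdot2^{l/2}+2\xi_j$. By concavity of the logarithm,

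$$
\sum_{j\in S}\xi_j^2\le s\log(1+3p/s)\le2\Lambda.
$$

Telescoping and applying (11), we obtain

$$
\begin{aligned}
\langle u,f^{(r)}-\lambda a\rangle_n
&=\lambda\sum_{j\in S}\sum_{i=0}^{r-1}k_j\langle u,t_{j,i+1}-t_{ji}\rangle_n\\
&\le C\lambda\sum_{j\in S}\sum_{i=0}^{r-1}K_j^{1/2}2^{-im_j}\big(K_j^{1/2}2^{i/2}+\xi_j\big).
\end{aligned}
$$

Apply the Cauchy–Schwarz inequality to $\sum_jK_j^{1/2}\xi_j$ and take the supremum over $u$. This gives

$$
P_0(f^{(r)}-\lambda a)\le C\lambda\Big\{\sum_{j\in S}K_j\sum_{i=0}^{r-1}2^{i(1/2-m_j)}+(\Gamma\Lambda)^{1/2}\Big\}.\tag{14}
$$

### B.3 Completing the proof

We apply (7) with $f=f^{(r)}$ and $\theta=\lambda$.

**Case 1: all $m_j>1/2$.** The inner sums in (14) are bounded uniformly in $r$, and $f^{(r)}\to f^*$ by (13). Since $Z_a$ does not depend on $r$, letting $r\to\infty$ gives

$$
\|\hat f-f^0\|_n^2\le\|f^*-f^0\|_n^2+C\lambda^2\{\Gamma+(\Gamma\Lambda)^{1/2}\}+\lambda^2Z_a.
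$$

The probability bound in (a) follows from (8) and (12). Because $\Gamma\ge1$, the same two inequalities give $EZ_a\le2\Lambda+C\{\Gamma+(\Gamma\Lambda)^{1/2}\}$. This proves the bound in expectation.

**Case 2: $m_j=m\le1/2$ and $M_j=M$.** All $K_j$ equal a common value $K\le\Gamma/s$. Take $r=\lceil2(2m+1)^{-1}\log_2s\rceil$. By (13),

$$
\|f^{(r)}-f^*\|_n^2\le C\lambda^2Ks^22^{-2mr}\le C\lambda^2Ks^{2/(2m+1)}\le C\lambda^2K\chi_m(s).
$$

The inner sum in (14) is at most $Cs^{(1-2m)/(2m+1)}$ if $m<1/2$. It equals $r\le C\log(es)$ if $m=1/2$. In both cases,

$$
P_0(f^{(r)}-\lambda a)\le C\lambda\{K\chi_m(s)+\Lambda\}.
$$

Part (b) follows from (7), (8), (12) and $\|f^{(r)}-f^0\|_n^2\le2\|f^*-f^0\|_n^2+2\|f^{(r)}-f^*\|_n^2$. ∎

## Appendix C. Proofs for Section 4.4

### C.1 Proof of Theorem 3

We work in coordinates that are orthonormal for $\langle\cdot,\cdot\rangle_n$, so the noise coordinates are independent $N(0,1/n)$. Any compact convex symmetric set can serve as $\mathcal K_j$: give covariate $j$ distinct values, and let $\Omega_j$ be the gauge of the set on its span.

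Suppose that $\Theta_s$ contains the cube $\{\pm n^{-1/2}\}^D\times\{0\}^{n-D}$. Under the uniform prior on this cube, any estimator has the wrong sign in each of the first $D$ coordinates with probability at least $\mathrm{pr}(g>1)>0.15$. Hence

$$
\rho^2\ge0.15\,D/n.\tag{15}
$$

We give two constructions. In each, every $\mathcal K_j$ lies in a rotated copy of the box $\mathcal Q=\{\beta:|\beta_k|\le k^{-m-1/2}\text{ for all }k\}$.

**Entropy of the box.** Fix an integer $N\ge1$. For $k\le N$, round coordinate $k$ to accuracy $N^{-m-1/2}$, using at most $2(N/k)^{m+1/2}$ values. Set the remaining coordinates to zero. The squared error is at most $\{1+1/(2m)\}N^{-2m}$. The log-cardinality is at most

$$
N\log2+(m+1/2)\log(N^N/N!)\le(m+3/2)N.
$$

A single ball suffices when $\delta^2\ge1+1/(2m)$. Thus $H(\delta,\mathcal Q)\le A_0(m)\delta^{-1/m}$ for all $\delta>0$.

**The nonparametric term.** Put

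$$
W=\sum_{l=1}^sl^{-m-1/2},\qquad K=\min\big\{\lfloor n/s\rfloor,\lfloor(nW^2)^{1/(2m+1)}\rfloor\big\}.
$$

Since $R_n\le1$ implies $s\le n$, we have $K\ge1$. Split the first $sK$ coordinates into $s$ blocks of size $K$. For $j\le s$, let $\mathcal K_j$ be the box with half-width $(lK)^{-m-1/2}$ on block $j+l-1$ modulo $s$ $(l=1,\ldots,s)$, and zero elsewhere. Its $k$th largest half-width is at most $k^{-m-1/2}$. Put $\mathcal K_j=\{0\}$ for $j>s$.

The sum of these boxes has half-width $WK^{-m-1/2}\ge n^{-1/2}$ in each of the first $sK$ coordinates. So (15) applies with $D=sK$. We have $W\ge1$ if $m>1/2$, $W\ge\frac12\log(es)$ if $m=1/2$, and $W\ge s^{1/2-m}$ if $m<1/2$. Therefore $sW^{2/(2m+1)}\ge\chi_m(s)/2$. Using $R_n\le1$ again,

$$
D/n\ge\tfrac14\chi_m(s)n^{-2m/(2m+1)}.
$$

**The selection term.** Put $q=\lfloor\log(ep/s)\rfloor$. Then $q\ge1$, $sq\le n$ and $2^{q-1}\le p/s$. Take $s$ disjoint blocks of $q$ coordinates. In each block, assign one covariate to each antipodal pair $\pm v$ in $\{\pm n^{-1/2}\}^q$, and let its unit ball be the segment $[-v,v]$. Give any unused covariate the unit ball $\{0\}$.

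Since $\|v\|_n\le1$, each segment lies in a rotated copy of $\mathcal Q$. Choosing one covariate per block shows that (15) applies with $D=sq\ge\frac12s\log(ep/s)$.

The better of the two constructions has $D/n\ge R_n/8$, which proves the theorem. ∎

### C.2 Proof of Proposition 2

We pass from local to global entropy as in Yang & Barron (1999). Put $\eta=4\max(\rho,\lambda)$ and let $r\ge\eta$. Suppose that $N\ge2$ points of $\Theta_s$ lie in a ball of radius $2r$ and are more than $r$ apart. After multiplication by $\eta/r$ they remain in $\Theta_s$, lie in a ball of radius $2\eta$, and are more than $\eta$ apart.

Some estimator has maximum risk at most $\eta^2/8$. By Markov's inequality, its nearest point identifies the truth with error probability at most $1/2$. The mutual information between a uniformly chosen point and $y$ is at most $2\eta^2/\lambda^2$. Fano's inequality gives

$$
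\log N\le4\eta^2/\lambda^2+2\log2\le5\eta^2/\lambda^2.
$$

The part of $\Theta_s$ in any ball of radius $2r$ is therefore covered by $\exp(5\eta^2/\lambda^2)$ balls of radius $r$. Halving the radius repeatedly gives an $\eta$-cover of $\Theta_s$ with log-cardinality $\ell\le C\eta^2\lambda^{-2}\log(e+R/\lambda)$.

Take its centres as atoms, each with code length $\ell$, and take $\mathcal C=\mathbb R^n$. Apply Theorem 1 with $\theta=1$ and $f=a$, the atom nearest to $f^0$. The risk is at most $\eta^2+\lambda^2\{2\ell+\log(2\ell+3)+4\}$, as required. ∎

## Appendix D. Proof of Proposition 1

Put $D=n^{1/2}\ge4$ and split the observations into two halves. On each half, a Hadamard matrix supplies $n/2-1\ge sD/2$ orthogonal sign vectors with zero sum. Choose such vectors $c_b$ on the first half and $w_{bk}$ on the second $(b\le s/2,\ k\le D)$, and extend them by zero. The covariates are the $sD$ vectors $c_b\pm w_{bk}$, and

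$$
f^0=\sum_bc_b=\tfrac12\sum_b\{(c_b+w_{b1})+(c_b-w_{b1})\}.
$$

On the sample, a centred function of a covariate equals some multiple $\theta$ of that covariate. The infimum of $I$ over such functions is $\lambda'|\theta|$, for a common $\lambda'\ge0$. The fit is therefore a lasso fit. Write it as $\sum_b(\hat\alpha_bc_b+\sum_k\hat\beta_{bk}w_{bk})$. Since $|\theta|+|\theta'|=\max(|\theta+\theta'|,|\theta-\theta'|)$, minimizing over representations gives the penalty $\lambda'\sum_b\max(|\alpha_b|,\|\beta_b\|_1)$.

The error in block $b$ is $\{(\hat\alpha_b-1)^2+\|\hat\beta_b\|_2^2\}/2$. There are two cases.

- If $\|\hat\beta_b\|_1\ge|\hat\alpha_b|$, then $|\hat\alpha_b-1|+\|\hat\beta_b\|_1\ge1$. By the Cauchy–Schwarz inequality, the error is at least $1/\{2(D+1)\}\ge1/(4D)$.
- Otherwise, the penalty is locally constant in $\beta_b$, so $\hat\beta_b$ is the least squares estimate. The error is then at least $X_b/n$, where $X_b\sim\chi_D^2$ is the squared Euclidean norm of the projection of $\varepsilon$ onto the span of $w_{b1},\ldots,w_{bD}$.

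In either case, the error is at least $1/(4D)$ whenever $X_b\ge D/4$. By Cantelli's inequality, this event has probability at least $1/2$. Summing over the $s/2$ orthogonal blocks gives $E\|\hat f-f^0\|_n^2\ge s/(16D)$. ∎
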